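# The price of well-conditioning in rational approximation at a branch point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckermann and Matos call a rational function well-conditioned if its Sylvester-like matrix $S$ has a modest condition number, and show that such functions have no spurious poles in the unit disk. We determine how much accuracy this requirement costs. Let $f=a+(1-z)^\alpha b$, where $\alpha>0$ is not an integer, $a,b$ are analytic on the closed disk, and $b(1)\ne0$. Among rational functions of type $(m,n)$ with $n\le m\le N$ and $\kappa(S)\le K$, the smallest chordal error on the disk has the exact order
$$
\Big(\frac{\lambda^2}{N}\Big)^{\alpha}e^{-\lambda},\qquad \lambda=\min\Big\{1+\big(3\pi^2\alpha^2\log^+(K/N^\alpha)\big)^{1/3},\ \pi\sqrt{2\alpha N}\Big\},
$$
uniformly in $N\ge1$ and $K\ge K_0(f)$. In particular, approximants with polynomially bounded condition number improve on Taylor polynomials by at most a factor $N^{o(1)}$. We prove similar lower bounds, with optimal leading constants, for the Toeplitz condition number of robust Padé approximation and for the structured condition number of $S$.

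**AMS Classification:** 41A20, 41A21, 41A25, 65F35

## 1 Introduction and statement of the main results

Rational functions are preferred to polynomials mainly because of their behavior near singularities. Since the work of Newman [9] it is known that, at a branch point, they converge root-exponentially where polynomials converge only like a power of the degree. On the other hand, computed rational approximants often have spurious poles, that is, poles with a tiny residual or a nearby zero.

Gonnet, Güttel and Trefethen [7] proposed to remove such poles from Padé approximants by requiring a Toeplitz matrix to be well-conditioned. Beckermann and Matos [4] observed that this is not always enough, and proved that a bound on the condition number $\kappa(S)$ of a Sylvester-like matrix does exclude them. They suggested computing only approximants with modest $\kappa(S)$, by early stopping or by penalization, and asked for a study of best approximation in the chordal metric.

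Their Theorem 1.4 indicates that accuracy and conditioning compete: $\kappa(S)$ is at least a negative power of the distance to the rational functions of lower degree, up to a power of the degree. We show that at a branch point the competition is far more severe than any power law, and we find its exact form.

We first fix notation. Let $\mathbb D$ be the closed unit disk, $\mathbb T$ its boundary, and $\|\cdot\|_{\mathbb T}$ the maximum norm on $\mathbb T$. For a polynomial, $\|\cdot\|$ is the Euclidean norm of the coefficient vector. For a matrix $A$ of full row rank it is the spectral norm, and $\kappa(A)=\|A\|\,\|A^\dagger\|$. The uniform chordal metric is
$$
\chi_{\mathbb D}(f,r)=\max_{z\in\mathbb D}\frac{|f(z)-r(z)|}{\sqrt{1+|f(z)|^2}\sqrt{1+|r(z)|^2}} .
$$
The letters $c,C,C_1,\dots$ denote positive constants depending only on $f$, and $c,C$ may change from line to line.

### 1.1 Well-conditioned rational functions and branch points

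Let $\mathcal R_{m,n}$ be the set of $r=p/q$ with $\deg p\le m$ and $\deg q\le n$. We call $r$ *nondegenerate* if $p,q$ are coprime and $\deg p=m$ or $\deg q=n$. As in [4], $S$ is the $(m+n+1)\times(m+n+2)$ matrix, in the monomial basis, of the map
$$
(u,v)\mapsto qu-pv,\qquad \deg u\le m,\quad \deg v\le n .
$$
It has full row rank exactly when $r$ is nondegenerate [4, Lemma 3.1]. Multiplying $S$ on the left by $(1,z,\dots,z^{m+n})$ gives
$$
(m+1)|q(z)|^2+(n+1)|p(z)|^2\le(m+n+1)\|S\|^2,\qquad z\in\mathbb T. \tag{1.1}
$$

The scaling recommended in [4, 7] places the nearest singularity of $f$ on $\mathbb T$, and we rotate it to $z=1$. Throughout, $f$ is continuous on $\mathbb D$ and analytic in its interior, and $\alpha>0$ is not an integer. We use one of two hypotheses.

**(H1)** The function $f$ continues analytically to a disk around $1$ slit along $[1,\infty)$, continuously up to each side of the slit. There, $f(z)=a_0(z)+(b_0+o(1))(1-z)^\alpha$ as $z\to1$, with a polynomial $a_0$ and a constant $b_0\neq0$.

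**(H2)** We have $f=a+(1-z)^\alpha b$, with $a,b$ analytic in a neighborhood of $\mathbb D$ and $b(1)\ne0$.

Clearly (H2) implies (H1). Hypothesis (H1) allows further singularities on $\mathbb T$, and it holds for some $\alpha$ whenever $f$ is algebraic and branched at $1$.

### 1.2 Best approximation with a bounded condition number

Define
$$
E(N,K)=\inf\{\chi_{\mathbb D}(f,r):\ r\in\mathcal R_{m,n}\text{ nondegenerate},\ n\le m\le N,\ \kappa(S)\le K\},
$$
and put
$$
K_0=\sqrt{1+\|f\|_{\mathbb T}^2},\qquad \Lambda=\Lambda(N,K)=1+\Big(3\pi^2\alpha^2\log^+\frac K{N^\alpha}\Big)^{1/3}.
$$

**Theorem 1.1.** *Assume (H2). For all integers $N\ge1$ and all $K\in[K_0,\infty]$,*
$$
c\Big(\frac{\lambda^2}N\Big)^\alpha e^{-\lambda}\le E(N,K)\le C\Big(\frac{\lambda^2}N\Big)^\alpha e^{-\lambda},\qquad \lambda=\min\{\Lambda,\pi\sqrt{2\alpha N}\}. \tag{1.2}
$$

There are three regimes. For $K_0\le K\le N^\alpha$, the Taylor polynomial is optimal up to a constant factor. Beyond this threshold, the number of digits gained grows only like the cube root of $\log(K/N^\alpha)$. Finally, the unconstrained order $e^{-\pi\sqrt{2\alpha N}}$, known for Markov functions from [1, 10], is reached only when $\log K$ has the order $N^{3/2}$.

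The cube-root lower bound is local and holds for every type.

**Theorem 1.2.** *Assume (H1). Let $r\in\mathcal R_{m,n}$ be nondegenerate, $N\ge\max\{m,n,1\}$, and $\sqrt{(n+1)/(m+1)}\,\kappa(S)\le K<\infty$. Then*
$$
\chi_{\mathbb D}(f,r)\ge c\,\min\{1,\Lambda^2/N\}^\alpha\,e^{-\Lambda}.
$$

In particular, if $\kappa(S)$ is bounded by a fixed power of $N$, the error is at least $N^{-\alpha-o(1)}$. Nothing is assumed about how $r$ was obtained, so this limits every stopping rule and every penalization that enforces such a bound.

### 1.3 Robustness and structured condition numbers

One might hope to avoid this loss by using one of two weaker requirements discussed in [4].

The first is robustness. If $q(0)\ne0$, then $S=QT$, where $T$ is the matrix of $(u,v)\mapsto u-rv \bmod z^{m+n+1}$, and $Q$ is that of multiplication by $q$ modulo $z^{m+n+1}$. A modest $\kappa(T)$ means that $r$ is a robust Padé approximant of its own Taylor series.

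The second replaces $\kappa(S)$ by the structured condition number $1/\epsilon(p,q)$. Here $\|p\|^2+\|q\|^2=1$ and
$$
\epsilon(p,q)=\inf_{z\in\mathbb C}\Big(\frac{|p(z)|^2}{\sum_{j\le m}|z|^{2j}}+\frac{|q(z)|^2}{\sum_{j\le n}|z|^{2j}}\Big)^{1/2}. \tag{1.3}
$$
This is the distance to the degenerate pairs [2], and it also controls close pairs of poles and zeros [3].

**Theorem 1.3.** *Assume (H1). Let $r=p/q\in\mathcal R_{m,n}$ be nondegenerate with $q(0)\neq0$, let $N=\max\{m,n,1\}$, and write $\chi_{\mathbb D}(f,r)=N^{-\alpha}e^{-\Gamma}$. Then:*

**(a)** $\ \Gamma\le\big(3\pi^2\alpha^2\log\kappa(T)\big)^{1/3}+C(\log 2N)^{1/3}$.

**(b)** $\ \Gamma\le\big(6\pi^2\alpha^2\log(1/\epsilon(p,q))\big)^{1/3}+C(\log2N)^{1/3}$.

**(c)** *Under (H2), neither the factor $3$ in (a) nor the factor $6$ in (b) can be replaced by a smaller number.*

The paper continues as follows. After two examples in §2, we prove Theorem 1.2 in §3. The approximants attaining our bounds are constructed in §4, and Theorems 1.1 and 1.3 are proved in §5. In §6 we prove a sharpening of [4, Theorem 1.4] conjectured there, and discuss earlier work. Concluding remarks are in §7.

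## 2 Some examples

**Example 2.1.** Let $f(z)=\sqrt{1-z}$. By Theorem 1.2, approximants with $n\le m\le N$ and error $\mathcal O(e^{-\pi\sqrt N})$ satisfy
$$
\log\kappa(S)\ge\tfrac{4\pi}{3}N^{3/2}-\mathcal O(N),
$$
and by Theorem 1.1 this is attained. In the other direction, $K=10^{16}$ gives $\Lambda<7.5$. The expression $(\lambda^2/N)^{1/2}e^{-\lambda}$ then improves on its value at $\lambda=1$ by a factor smaller than $90$, whatever the degree. This figure ignores the constants in (1.2), which we have not computed.

**Example 2.2.** The Stieltjes function used in the experiments of [4, §2] is $f_1(z)=\pi/\sqrt{1-z^2}$. Its reciprocal satisfies (H1) with $\alpha=1/2$. Taking reciprocals changes neither $\chi_{\mathbb D}$ nor $\kappa(S)$. Hence every nondegenerate $r\in\mathcal R_{m,n}$ with $m\le n$ and $n\ge1$ satisfies
$$
\chi_{\mathbb D}(f_1,r)\ge c\,n^{-1/2}\exp\Big(-\big(\tfrac34\pi^2\log\kappa(S)\big)^{1/3}\Big).
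$$

Here is a heuristic for the cube root. To gain a factor $e^{-L}$ over polynomials, one needs about $(L-\alpha t)/\pi^2$ poles per unit of $t$ at distance $e^{-t}/N$ from the branch point. These poles make $q(1)$ smaller than $\|q\|_{\mathbb T}$ by the exponential of
$$
\int_0^{L/\alpha}t\,\frac{L-\alpha t}{\pi^2}\,dt=\frac{L^3}{6\pi^2\alpha^2}.
$$
The solution of a Bézout equation $qu-pv=h$ must approximate $f$ as well, which doubles the exponent for $\kappa(S)$. The next section proves this without any assumption on the poles.

## 3 A Jensen-type inequality and proof of Theorem 1.2

In this section we assume (H1). We use the map $z(w)=(1+w)/(1-w)$, which takes the right half-plane to the exterior of $\mathbb D$, and $(0,1)$ to $(1,\infty)$. For a function $\psi$ of $z$, put
$$
P_x\psi=\frac1\pi\int_{\mathbb R}\frac{x\,\psi(z(iy))}{x^2+y^2}\,dy\quad(x>0),\qquad
D_\nu\psi(x)=P_x\psi+\nu\log z(x)-\psi(z(x))\quad(0<x<1).
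$$
We need three lemmas. The first combines Jensen's formula with a weighted form of Newman's integral inequality [9].

**Lemma 3.1.** *Let $A\not\equiv0$ be a polynomial of degree at most $\nu$, and let $\psi=\log|A|$ or $\psi=\log^+|A|$. Then $D_\nu\psi\ge0$, $\int_0^1D_\nu\psi\,\frac{dx}x\le\frac{\pi^2}2\nu$, and*
$$
\frac2{\pi^2}\int_0^\rho D_\nu\psi(x)\log\frac\rho x\,\frac{dx}x\le P_\rho\psi-\psi(1)+\nu\rho,\qquad 0<\rho\le1. \tag{3.1}
$$

*Proof.* Since $\log^+|A|=\frac1{2\pi}\int_0^{2\pi}\log|A-e^{it}|\,dt$, it suffices to treat $\psi=\log|A|$. Write
$$
A(z(w))=\text{const}\cdot(1-w)^{-\nu}\prod_j(w-\zeta_j)
$$
with at most $\nu$ factors, and choose $\zeta_j^+\in\{\pm\zeta_j\}$ with $\operatorname{Re}\zeta_j^+\ge0$. The Poisson integral of $\log|w-\zeta_j|$ at $x$ is $\log|x+\zeta_j^+|$. Therefore
$$
D_\nu\psi(x)=\sum_{\operatorname{Re}\zeta_j>0}G(x,\zeta_j),\qquad G(x,\zeta)=\log\Big|\frac{x+\zeta}{x-\zeta}\Big|\ge0 .
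$$
If $A(1)=0$, then (3.1) is trivial. Otherwise
$$
P_\rho\psi-\psi(1)=\sum_j\log|1+\rho/\zeta_j^+|-\nu\log(1+\rho),
$$
and each term of the sum is nonnegative. After rescaling by $\rho$, it remains to show for $\operatorname{Re}\zeta>0$ that
$$
\int_0^\infty G(x,\zeta)\frac{dx}x\le\frac{\pi^2}2,\qquad I(\zeta):=\int_0^1G(x,\zeta)\log\frac1x\,\frac{dx}x\le\frac{\pi^2}2\log\Big|1+\frac1\zeta\Big| .
$$

For $x<|\zeta|$ we have $G(x,\zeta)=2\sum_{k\text{ odd}}\operatorname{Re}\big((x/\zeta)^k\big)/k$, and $G$ is invariant under $x\mapsto|\zeta|^2/x$. This gives the first bound.

If $|\zeta|\ge1$, then $|\cos kt|\le k|\cos t|$ for odd $k$ gives
$$
I(\zeta)=2\sum_{k\text{ odd}}\frac{\operatorname{Re}\zeta^{-k}}{k^3}\le\frac{\pi^2}4\operatorname{Re}\frac1\zeta\le\frac{\pi^2}2\log\Big|1+\frac1\zeta\Big|.
$$
If $|\zeta|<1$, we use $\log^+(1/x)=\log(1/x)+\log^+x$ and the same invariance to get
$$
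I(\zeta)=\log\frac1{|\zeta|}\int_0^\infty G(x,\zeta)\frac{dx}x+I(1/\zeta)\le\frac{\pi^2}2\log\frac{|1+\zeta|}{|\zeta|}.\qquad\square
$$

By (H1), the jump of $f(z(w))$ across the positive axis is $J(x)=(-2ib_0\sin\pi\alpha+o(1))(2x)^\alpha$. Fix $J_0\ne0$ and $s_0\in(0,1)$ such that the continuation of $f$ is defined for $|w|\le s_0$ and
$$
\operatorname{Re}(J(x)/J_0)\ge x^\alpha,\qquad 0<x\le s_0. \tag{3.2}
$$
Under (H2) we also require $a,b$ to be analytic for $|z|\le R:=z(s_0)$. The second lemma shows that a good denominator is small along the slit.

**Lemma 3.2.** *Let $u,v$ be polynomials of degree at most $N\le\nu$, let $\delta>0$, and let $\omega$ be a positive Lipschitz function on $\mathbb T$ with $|v|\le\omega$ and $|fv-u|\le2\delta\omega$. Put $\beta(x)=|v(z(x))|\,z(x)^{-\nu}e^{-P_x\log\omega}$. Then*
$$
\int_s^{es}\beta(x)^2\frac{dx}x\le Cs^{-\alpha}\big(\delta+e^{-\log^2(s_0/s)}\big),\qquad 0<s\le s_0/e. \tag{3.3}
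$$
*Under (H2), the term $e^{-\log^2(s_0/s)}$ may be replaced by $R^{-2(\nu-N)}$.*

*Proof.* Let $\Omega$ be the outer function in the exterior of $\mathbb D$ with $|\Omega|=\omega$ on $\mathbb T$. Regard $U=uz^{-\nu}/\Omega$ and $V=vz^{-\nu}/\Omega$ as functions of $w$. They are bounded and analytic in the right half-plane and continuous up to its boundary. We have $|V|\le|z|^{N-\nu}\le1$ by the maximum principle, and $|V(x)|=\beta(x)$.

Put $V^*(w)=\overline{V(\bar w)}$ and $g(w)=\exp(-\log^2(w/s))$, so that $|g(w)|\le e^{\pi^2/4}g(|w|)$. By Cauchy's theorem, $\int_{i\mathbb R}UV^*g\,dw/w=0$. Since $|fV-U|\le2\delta$ on $i\mathbb R$, it follows that
$$
\Big|\int_{i\mathbb R}fVV^*g\,\frac{dw}w\Big|\le C\delta .
$$
Deform the segment $[-is_0,is_0]$ into the right half of the circle $|w|=s_0$ together with the two sides of $[0,s_0]$. The half-circle and the rest of the imaginary axis contribute at most $Ce^{-\log^2(s_0/s)}$. Hence
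$$
\Big|\int_0^{s_0}J(x)\beta(x)^2g(x)\frac{dx}x\Big|\le C\big(\delta+e^{-\log^2(s_0/s)}\big).
$$
Now (3.3) follows from (3.2), because $g>0$ on $(0,s_0)$ and $g\ge1/e$ on $[s,es]$.

Under (H2), deform the whole axis into the two sides of $[0,s_0]$ and the circle $|z(w)|=R$. On this circle $|VV^*|\le R^{-2(\nu-N)}$. $\square$

**Lemma 3.3.** *Let $\eta>0$, and let $D\ge0$ on $(0,1)$ satisfy*
$$
\int_s^{es}e^{-D(x)}\frac{dx}x\le C_1s^{-\alpha}\big(\eta+e^{-\log^2(s_0/s)}\big),\qquad 0<s\le s_0/e .
$$
*Then, for $0<\rho\le1$,*
$$
\log\frac{\rho^\alpha}\eta\le\Big(6\alpha^2\int_0^\rho D(x)\log\frac\rho x\,\frac{dx}x\Big)^{1/3}+C .
$$

*Proof.* We may assume that $L=\log(\rho^\alpha/\eta)$ is large. Let $y=\log(1/\rho)$, and consider $s=\rho e^{-1-t}$ with $t\ge t_1:=\sqrt L+\alpha+\log(1/s_0)$. Then $s\le s_0/e$ and
$$
\log^2(s_0/s)\ge(\sqrt L+\alpha+y)^2\ge L+\alpha y=\log(1/\eta).
$$
By convexity of the exponential,
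$$
\int_s^{es}D\,\frac{dx}x\ge L'-\alpha t,\qquad L'=L-\alpha-\log(2C_1).
$$
We multiply by $t$ and integrate over $t_1\le t\le L'/\alpha$. A given $x$ lies in $[s,es]$ only for $t$ in an interval of length one, on which $t\le\log(\rho/x)$. Thus
$$
\int_0^\rho D\log\frac\rho x\,\frac{dx}x\ge\frac{L'^3}{6\alpha^2}-\frac{L't_1^2}2\ge\frac{(L-C)^3}{6\alpha^2}.\qquad\square
$$

Part (b) of the next statement is the main step. We cannot simply apply part (a) to $u/v$, because $u/v$ need not be close to $f$ where $qv$ is small. The truncation in $\log^+|\delta qv|$ takes care of those places.

**Theorem 3.4.** *Let $p,q,u,v$ have degree at most $N$, where $N\ge1$. Suppose that $q$ has no zero on $\mathbb T$ and that $\|f-p/q\|_{\mathbb T}\le\delta$, with $\delta>0$. Let $0<\rho\le1$.*

**(a)** *If $A=qB$ with $\deg B\le\nu-N$ and $A(1)\ne0$, then*
$$
\log\frac{\rho^\alpha}\delta\le\Big(6\pi^2\alpha^2\big(P_\rho\log|A|-\log|A(1)|+\nu\rho\big)\Big)^{1/3}+C .
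$$

**(b)** *If $h=qu-pv$ satisfies $\|h\|_{\mathbb T}\le1$ and $|h(1)|\ge e^{-\gamma}$, then*
$$
\log\frac{\rho^\alpha}\delta\le\Big(3\pi^2\alpha^2\big(\log^+\|\delta qv\|_{\mathbb T}+CN\rho\big)\Big)^{1/3}+C(1+\gamma)^{1/3}.
$$

*Proof.* (a) Apply Lemma 3.2 to the pair $(p,q)$, with $\omega=|q|$ and with $N$ in place of $\nu$. The resulting function is $\beta_q=\exp(-D_N\log|q|)$. By Lemma 3.1,
$$
D_\nu\log|A|=D_N\log|q|+D_{\nu-N}\log|B|\ge D_N\log|q| .
$$
So Lemma 3.3 applies to $D=2D_\nu\log|A|$ with $\eta=\delta$, and (3.1) gives the claim.

(b) Let $\nu=2N+\max\{\deg a_0,0\}$ and $\psi=\log^+|\delta qv|$. For $0<x<1$ put
$$
Y(x)=P_x\psi+\nu\log z(x)\ge P_x\psi+\nu x\ge0,\qquad \ell=\log(x^\alpha/\delta).
$$
We first show that
$$
Y(x)\ge\ell-C_2(1+\gamma)^{1/3}. \tag{3.4}
$$
Consider the two polynomials
$$
A_1=\delta qv,\qquad A_2=q(u-a_0v)=h+(p/q-a_0)\,qv .
$$
At $z=z(iy)$ we have $|p/q-a_0|\le\delta+C|y|^\alpha$. Taking $y=0$ gives $|h(1)|\le|A_1(1)|+|A_2(1)|$, so one of the two, call it $A$, satisfies $|A(1)|\ge e^{-\gamma}/2$. For all real $y$,
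$$
|A|\le(2+C|y|^\alpha/\delta)\,e^\psi\le e^{\ell_+}(2+C|y/x|^\alpha)\,e^\psi,\qquad \ell_+=\max\{\ell,0\}.
$$
Hence $P_x\log|A|\le P_x\psi+\ell_++C$. Part (a) with $\rho=x$ now yields
$$
\ell\le C\,(Y(x)+\ell_++1+\gamma)^{1/3}.
$$
If $Y(x)\ge\ell$, then (3.4) holds. Otherwise $0<\ell\le C(2\ell+1+\gamma)^{1/3}$. This forces $\ell\le C_2(1+\gamma)^{1/3}$, and (3.4) holds because $Y(x)\ge0$.

Next, $fv-u=(f-p/q)v-h/q$. So Lemma 3.2 applies to $(u,v)$, with $\omega=\max\{|v|,1/(\delta|q|)\}$ and with $N$ in place of $\nu$. Call the resulting function $\beta_v$. On $\mathbb T$ we have $\delta|q|\omega=e^\psi$, and therefore
$$
\beta_q(x)\beta_v(x)=\delta\,|(qv)(z(x))|\,z(x)^{-2N}e^{-P_x\psi}\ge\delta\,|(qv)(z(x))|\,e^{-Y(x)}.
$$
Put $\eta=\delta\exp(C_2(1+\gamma)^{1/3})\ge\delta$. Using (3.4), we obtain
$$
e^{-D_\nu\psi(x)}=e^{-Y(x)}\max\{1,\delta|(qv)(z(x))|\}\le\eta x^{-\alpha}+\beta_q(x)\beta_v(x).
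$$
By (3.3) and the Cauchy–Schwarz inequality, Lemma 3.3 applies to $D=D_\nu\psi$ with this $\eta$. The claim follows from (3.1), since $\psi(1)\ge0$ and $P_\rho\psi\le\log^+\|\delta qv\|_{\mathbb T}$. (If $v\equiv0$, then $\psi=\log|1|$, and Lemma 3.1 still applies.) $\square$

To pass to the chordal metric, note that $f$ has chordal distance at least $1/K_0$ from $\infty$. By the triangle inequality,
$$
\chi_{\mathbb D}(f,r)\le\frac1{2K_0}\quad\Longrightarrow\quad r\text{ has no pole in }\mathbb D\ \text{ and }\ \|f-r\|_{\mathbb T}\le2K_0^2\,\chi_{\mathbb D}(f,r). \tag{3.5}
$$
Our lower bounds for $\chi_{\mathbb D}(f,r)$ are trivial when the hypothesis of (3.5) fails. In proving them we may therefore assume it and work with $\delta=\|f-r\|_{\mathbb T}\le K_0$. This number is positive, since $f$ is not rational.

*Proof of Theorem 1.2.* Let $\rho=\min\{1,\Lambda^2/N\}$. Since $\rho^\alpha e^{-\Lambda}\le CN^{-\alpha}$, we may assume $\delta\le N^{-\alpha}$. Take
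$$
h=\frac{1+z+\dots+z^{m+n}}{m+n+1},
$$
so that $h(1)=\|h\|_{\mathbb T}=1$ and $\|h\|=(m+n+1)^{-1/2}$. Let $(u,v)=S^\dagger h$. By the Cauchy–Schwarz inequality and (1.1),
$$
\|v\|_{\mathbb T}\le\sqrt{\frac{n+1}{m+n+1}}\,\|S^\dagger\|,\qquad\|q\|_{\mathbb T}\le\sqrt{\frac{m+n+1}{m+1}}\,\|S\| .
$$
Hence $\|\delta qv\|_{\mathbb T}\le K/N^\alpha$. Theorem 3.4(b) with $\gamma=0$ gives
$$
\log(\rho^\alpha/\delta)\le(\Lambda^3+C\Lambda^2)^{1/3}+C\le\Lambda+C.\qquad\square
$$

## 4 Approximants with controlled condition number

**Theorem 4.1.** *Assume (H2). There is $L_0$ such that, for every real $L\ge L_0$ and every integer $M\ge1$, there is a nondegenerate $r=p/q\in\mathcal R_{m,n}$ without poles in $\mathbb D$ satisfying*
$$
n\le m\le\frac{ML^2}{2\pi^2\alpha},\qquad\|f-r\|_{\mathbb T}\le CM^{-\alpha}e^{-L},\qquad\kappa(S)\le M^\alpha\exp\frac{L^3}{3\pi^2\alpha^2}.
$$
*For $M=1$ it also satisfies $\log(1/\epsilon(p,q))\le L^3/(6\pi^2\alpha^2)$.*

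The construction has two stages. We first apply a quadrature rule to the Taylor remainder. Its poles all lie within $1/M$ of $z=1$, which on its own would put a high power of $M$ into the condition number. We therefore add all their rotations by $M$th roots of unity, with small residuals. The Bézout equation can then be solved by discrete Fourier analysis.

Fix $\theta\in(0,1/4]$ such that $a,b$ are analytic for $|z|\le e^{4\theta}$. Let $F_k$ be the Taylor polynomial of $f$ of degree less than $k$. Cauchy's formula in the slit disk gives, uniformly for $z\in\mathbb D$,
$$
f(z)-F_k(z)=z^k\int_1^{e^{4\theta}}\frac{\mu(\zeta)\,d\zeta}{\zeta^k(\zeta-z)}+\mathcal O(e^{-4\theta k}),\qquad\mu(\zeta)=-\frac{\sin\pi\alpha}\pi(\zeta-1)^\alpha b(\zeta). \tag{4.1}
$$
In particular, $\|f-F_k\|_{\mathbb T}\le Ck^{-\alpha}$.

For now let $L$ be a large integer multiple of $\theta$. Put
$$
k=LM/\theta,\qquad\delta_0=M^{-\alpha}e^{-L},\qquad\zeta(x)=e^{\theta x/M},\qquad\ell(x)=L+\alpha\log|x|,
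$$
and
$$
\Phi(x)=\frac{(L+\alpha\log x)^2}{2\pi^2\alpha}+\frac{Lx}2,\qquad\text{so that}\qquad x\Phi'(x)=\frac{\ell(x)}{\pi^2}+\frac{Lx}2\quad(x>0). \tag{4.2}
$$
Call $x>0$ a *node* if $\ell(x)\ge\ell_0:=1+\pi^2\alpha$ and $\Phi(x)\in\mathbb Z$. Let $x_1<\dots<x_d$ be the nodes in $(0,1]$. Then $x_1\ge e^{-L/\alpha}$ and
$$
1\le d\le\Phi(1)=\frac{L^2}{2\pi^2\alpha}+\frac L2. \tag{4.3}
$$

**Lemma 4.2.** *There are numbers $\mu_j$ with $|\mu_j|\le C$ such that*
$$
r_1(z)=F_k(z)+z^k\sum_{j=1}^d\frac{\mu_j}{\zeta(x_j)-z}
$$
*satisfies $\|f-r_1\|_{\mathbb T}\le C\delta_0$.*

*Proof.* Write $z\in\mathbb T$ as $z=\zeta(iy)$ with $|\theta y/M|\le\pi$. The last term in (4.1) is $\mathcal O(e^{-4LM})=\mathcal O(\delta_0)$. The integral equals $\int_0^{4M}\varphi H\,dx$, where
$$
\varphi(x)=\mu(\zeta(x))\,\zeta(x)\,e^{-Lx},\qquad H(x)=\frac{\theta/M}{\zeta(x)-z}.
$$
The function $\varphi$ continues analytically to the sector $0<|x|\le4$, $|\arg x|\le3\pi/4$. In this sector and on $(0,4M]$,
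$$
|\varphi(x)|\le C\delta_0\,e^{\ell(x)-L\operatorname{Re}x}. \tag{4.4}
$$
Moreover, $|H(x)|\le1/x$ for $x>0$. For $|x|\le4$ we have $|\theta(x-iy)/M|\le1+\pi<2\pi$, so $|H(x)|\le C/|x-iy|$. The residue of $H$ at $iy$ has modulus one.

We take $\mu_j=\theta\varphi(x_j)/(M\Phi'(x_j))$, which is bounded. We must then compare the integral with $\sum_j(\varphi H/\Phi')(x_j)$.

*Truncation.* For $\ell\ge\ell_0$, (4.2) gives $d\Phi/d\ell>1$ and $\Phi'\ge L/2$. We can therefore choose positive $X_0,X_1$, depending on $y$, at which $\Phi\in\frac12+\mathbb Z$ and
$$
\ell(X_0)\in[\ell_0,\ell_0+4],\quad|\ell(X_0)-\ell(y)|\ge1,\qquad X_1\in[1,4],\quad\big|X_1-|y|\big|\ge\tfrac12 .
$$
By (4.4), the integrals over $(0,X_0)$ and $(X_1,4M)$ are $\mathcal O(\delta_0)$.

A node with $\ell\le\ell_0+4$, or a node in $[1,4]$, contributes at most $C\delta_0/(x\Phi'(x))$ to the sum. There are $\mathcal O(1)$ nodes of the first kind, with $x\Phi'\ge\pi^{-2}$, and $\mathcal O(L)$ of the second kind, with $x\Phi'\ge L/2$. So it suffices to compare the integral over $[X_0,X_1]$ with the sum over all nodes in this interval.

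*Discretization.* Let $\Sigma=\{X_0\le|x|\le X_1,\ |\arg x|\le3\pi/4\}$. For $x=|x|e^{it}\in\Sigma$,
$$
2\pi\operatorname{Im}\Phi(x)=\frac{2t}\pi\ell(x)+\pi L|x|\sin t, \tag{4.5}
$$
which has the sign of $t$. Thus $\Phi$ takes integer values in $\Sigma$ only at the nodes. Let $W=1/(e^{2\pi i\Phi}-1)$ for $t<0$, and $W=1+1/(e^{2\pi i\Phi}-1)$ for $t>0$. We apply the residue theorem to $\varphi H/(e^{2\pi i\Phi}-1)$ in $\Sigma$, and to $\varphi H$ in the upper half of $\Sigma$. This gives
$$
\sum_{\text{nodes in }\Sigma}\frac{\varphi H}{\Phi'}-\int_{X_0}^{X_1}\varphi H\,dx=\oint_{\partial\Sigma}\varphi HW\,dx-2\pi i\operatorname*{Res}_{x=iy}(\varphi HW), \tag{4.6}
$$
where the last term is present only if $iy\in\Sigma$.

On $\partial\Sigma$, and at $iy$ if it lies in $\Sigma$, the function $\Phi$ has distance at least $c$ from $\mathbb Z$. For $|t|\ge\pi/2$ this follows from (4.5). On the arcs $|x|=X\in\{X_0,X_1\}$ it follows from $\Phi(X)\in\frac12+\mathbb Z$ and
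$$
|\operatorname{Re}\Phi(x)-\Phi(X)|=\frac{\alpha t^2}{2\pi^2}+\frac{LX}2(1-\cos t)\le C|\operatorname{Im}\Phi(x)| .
$$
At all these points we therefore have $|W|\le Ce^{-2\pi|\operatorname{Im}\Phi|}$. Since $\cos t+\pi|\sin t|\ge1$ for $|t|\le3\pi/4$, (4.4) and (4.5) give
$$
|\varphi W|\le C\delta_0\exp\Big(\Big(1-\frac{2|t|}\pi\Big)\ell(x)-L|x|\Big).
$$

This is at most $C\delta_0$ at $iy$ and on both arcs, and at most $C\delta_0e^{-\ell(x)/2}$ on the two rays. By the choice of $X_0,X_1$, we have $|H|\le C/|x|$ on $\partial\Sigma$. Hence the right-hand side of (4.6) is $\mathcal O(\delta_0)$. $\square$

*Proof of Theorem 4.1.* Put
$$
\tau_j=e^{\theta x_j}\in(1,e^{1/4}],\qquad\widehat q(\xi)=\prod_{j=1}^d(\xi-\tau_j),\qquad q(z)=\widehat q(z^M),\qquad n=dM,\quad m=n+k .
$$
Define
$$
r(z)=r_1(z)+\sum_{j=1}^d\frac{\sigma_j}{\tau_j-z^M},\qquad|\sigma_j|=\sigma:=\frac{\theta\,\delta_0\,e^{-L/\alpha}}d .
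$$
We choose the argument of $\sigma_j$ so that the moduli of the two residuals at $\zeta(x_j)$ add up. Since $\tau_j-1\ge\theta e^{-L/\alpha}$, we have $\|r-r_1\|_{\mathbb T}\le\delta_0$, and so $\|f-r\|_{\mathbb T}\le C\delta_0$.

The polynomial $p=rq$ has degree at most $m$. At each root $\zeta$ of $z^M=\tau_j$, the value $p(\zeta)$ is the residual of $r$ times $q'(\zeta)=M\zeta^{M-1}\widehat q\,'(\tau_j)$. Thus
$$
|p(\zeta)|\ge\sigma\Delta,\qquad\Delta:=\min_j|\widehat q\,'(\tau_j)|>0. \tag{4.7}
$$
In particular, $r$ is nondegenerate.

*A lower bound for $\Delta$.* By (4.2), $x\Phi'\le L$ on $[x_1,1]$, so $|\log(x_i/x_j)|\ge|i-j|/L$. For $i\ne j$ this gives
$$
|\tau_i-\tau_j|\ge\theta x_i\big(1-e^{-|i-j|/L}\big),\qquad|\tau_i-\tau_j|\ge\theta e^{-L/\alpha}/L. \tag{4.8}
$$
Comparison with an integral shows that $\prod_{l\ge1}(1-e^{-l/L})\ge e^{-\pi^2L/6}$. For $x\ge e^{-L/\alpha}$ there are at most $\Phi(x)$ nodes up to $x$, so
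$$
\sum_i\log\frac1{x_i}\le\int_{e^{-L/\alpha}}^1\Phi(x)\frac{dx}x\le\frac{L^3}{6\pi^2\alpha^2}+\frac L2 .
$$
Together with (4.3), these estimates yield
$$
\log\frac1\Delta\le\frac{L^3}{6\pi^2\alpha^2}+CL^2. \tag{4.9}
$$

*The Bézout equation.* Let $\deg h\le m+n$ and $\|h\|=1$. Put $B=(m+n)/M\le CL^2$. Denote by $[g]_j$ the quadratic mean of $|g|$ over the $M$ roots of $z^M=\tau_j$. For $\deg g<M$, the discrete Parseval identity gives $\|g\|\le[g]_j\le\tau_j\|g\|$. Splitting $h=\sum_{l=0}^Bz^{lM}h_l$ with $\deg h_l<M$, we get $[h]_j\le e^{CL^2}$.

Let $v_j$ be the polynomial of degree less than $M$ interpolating $-h/p$ at these roots. By (4.7), $\|v_j\|\le e^{CL^2}/(\sigma\Delta)$. The polynomial
$$
v(z)=\sum_{j=1}^dv_j(z)\,\frac{\widehat q(z^M)}{(z^M-\tau_j)\,\widehat q\,'(\tau_j)}
$$
has degree less than $n$ and interpolates $-h/p$ at all zeros of $q$. Each fraction is bounded on $\mathbb T$ by $3^d/\Delta$, so $\|v\|\le e^{CL^2}/(\sigma\Delta^2)$.

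It follows that $u=(h+pv)/q$ is a polynomial of degree at most $m$, and $qu-pv=h$. On the circle $|z|^M=3$ we have $|q|\ge1$. Taking quadratic means over this circle gives
$$
\|u\|\le3^B\|h+pv\|\le3^B\big(1+\|p\|_{\mathbb T}\|v\|\big).
$$
Also $\|S\|\le\|p\|_{\mathbb T}+\|q\|_{\mathbb T}\le C3^d$ and $1/\sigma\le M^\alpha e^{CL}$. Since $S^\dagger h$ is the solution of least norm, (4.9) implies
$$
\kappa(S)\le M^\alpha\exp\Big(\frac{L^3}{3\pi^2\alpha^2}+CL^2\Big).
$$

*The structured condition number for $M=1$.* Normalizing $(p,q)$ costs a factor at most $C3^d$. For $|z|\ge3$ we have $|q(z)|\ge(|z|/2)^d$, so the expression in (1.3) is at least $e^{-CL^2}$ there.

For $|z|\le3$, the denominators in (1.3) are at most $e^{CL^2}$. Let $\tau_j$ be the pole nearest to $z$, and put $g(\xi)=(\xi-\tau_j)r(\xi)$. Since $|z-\tau_i|\ge|\tau_i-\tau_j|/2$,
$$
|p(z)|+|q(z)|\ge2^{-d}\Delta\,\big(|g(z)|+|z-\tau_j|\big).
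$$
We have $|g(\tau_j)|\ge\sigma\ge e^{-CL}$. By (4.8) and $k\le CL$, the function $g$ is analytic and bounded by $e^{CL}$ in the disk of radius $\theta e^{-L/\alpha}/(2L)$ around $\tau_j$. The Schwarz lemma therefore gives $|g(z)|+|z-\tau_j|\ge e^{-CL}$ in that disk, and outside it this bound is trivial. Hence
$$
\log\frac1{\epsilon(p,q)}\le\frac{L^3}{6\pi^2\alpha^2}+CL^2 .
$$

Finally, $m=M(d+L/\theta)$. By (4.3), the bounds claimed for $m$, $\kappa(S)$ and $\epsilon(p,q)$ thus hold with $L+C_3$ in place of $L$, for some $C_3$. For an arbitrary large real $L$, we run the construction with the largest multiple of $\theta$ not exceeding $L-C_3$. This changes the error bound only by a constant factor. $\square$

## 5 Proofs of Theorem 1.1 and of Theorem 1.3

*Proof of Theorem 1.1.* We begin with the upper bound, and may assume $L_0\ge\pi\sqrt{2\alpha}$.

If $\lambda\le L_0+1$, take $p=F_{N+1}$, $q=1$ and $(m,n)=(N,0)$. Identifying $p$ with its coefficient vector, we have $SS^*=I+pp^*$, so $\kappa(S)\le K_0$. The error is at most $CN^{-\alpha}$. This suffices, since $\lambda$ lies between two positive constants.

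Otherwise, apply Theorem 4.1 with
$$
L=\lambda-1,\qquad M=\lfloor2\pi^2\alpha N/L^2\rfloor .
$$
Then $1\le M\le N$, $M\ge\pi^2\alpha N/\lambda^2$ and $m\le N$. From $0<L\le\Lambda-1$ we get $\kappa(S)\le M^\alpha K/N^\alpha\le K$. The error is at most $C(\lambda^2/N)^\alpha e^{-\lambda}$.

For $\Lambda\le\pi\sqrt{2\alpha N}$, the lower bound follows from Theorem 1.2. It remains to show that $\delta=\|f-r\|_{\mathbb T}\ge ce^{-\pi\sqrt{2\alpha N}}$ without any constraint on $\kappa(S)$. We may assume $L=\log(1/\delta)>0$. Let $\nu=N+\lceil L/(2\log R)\rceil$ and $D=D_\nu\log|q|$. The last assertion of Lemma 3.2, convexity and $D\ge0$ give
$$
2\int_s^{es}D\,\frac{dx}x\ge\log^+\frac{s^\alpha}{C\delta},\qquad0<s\le s_0/e .
$$
Integrating against $ds/s$ and using Lemma 3.1, we obtain
$$
\frac{(L-C)_+^2}{2\alpha}\le\pi^2\nu\le\pi^2(N+CL+1).
$$
Hence $L\le\pi\sqrt{2\alpha N}+C$. $\square$

*Proof of Theorem 1.3(a).* The matrix $T$ does not depend on the normalization of $(p,q)$, so we may assume that the coefficients of $q$ satisfy $\sum_i|q_i|=1$. Choose $j\le n$ maximizing $|q_0+\dots+q_j|$. Each $|q_i|$ is at most twice this maximum, which is therefore at least $1/(2n+2)$.

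Let $(u,v)=T^\dagger z^{m+n-j}$. Since $S=QT$,
$$
h=qu-pv=z^{m+n-j}(q_0+\dots+q_jz^j).
$$
Thus $\|h\|_{\mathbb T}\le1$ and $|h(1)|\ge1/(2N+2)$. From $\|T\|\ge1$ we get $\|qv\|_{\mathbb T}\le\sqrt{N+1}\,\kappa(T)$. The claim follows from Theorem 3.4(b) with $\rho=1/N$ and $\gamma=\log(2N+2)$, and the subadditivity of the cube root. $\square$

*Proof of Theorem 1.3(b).* Normalize so that $\|p\|^2+\|q\|^2=1$. Then $\|q\|_{\mathbb T}\le\sqrt{N+1}$. Since $|r(1)|\le C$, taking $z=1$ in (1.3) gives $\epsilon(p,q)\le C|q(1)|$. Now apply Theorem 3.4(a) with $A=q$, $\nu=N$ and $\rho=1/N$. $\square$

*Proof of Theorem 1.3(c).* Take the approximants of Theorem 4.1 with $M=1$ and $L\to\infty$. Then $N\le CL^2$, and so $\Gamma\ge L-C\log L$. The first term on the right of (b) is at most $L$.

For (a), we use $T^\dagger=S^\dagger Q$ and $\|T\|\le1+\|r\|_{\mathbb T}$. By (1.1) and $n\le m$, we also have $\|Q\|\le\|q\|_{\mathbb T}\le\sqrt2\|S\|$. Hence $\kappa(T)\le C\kappa(S)$, and the first term on the right of (a) is at most $L+C$. A smaller factor in either bound would give a contradiction for large $L$. $\square$

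## 6 Distance to lower degree and other related results

### 6.1 The distance to $\mathcal R_{m-1,n-1}$

Theorem 1.4 of [4] states that $2(m+n+1)^2\chi_{\mathbb D}(r,\widetilde r)\,\kappa(S)^2\ge1$ for nondegenerate $r\in\mathcal R_{m,n}$ and any $\widetilde r\in\mathcal R_{m-1,n-1}$. Its authors conjectured that the first power of $\kappa(S)$ suffices, and proved a bound of this kind for consecutive Padé approximants on a diagonal. The general case has a short proof.

**Lemma 6.1.** *For such $r$ and $\widetilde r$,*
$$
\chi_{\mathbb D}(r,\widetilde r)\,\kappa(S)\ge\sqrt{\frac{\min\{m,n\}+1}{m+n+1}} .
$$

*Proof.* The kernel of $S$ is spanned by $(p,q)$. Write $\widetilde r=\widetilde p/\widetilde q$, and choose a nonzero polynomial $l$ of degree at most one such that $(u,v)=(l\widetilde p,l\widetilde q)$ is orthogonal to $(p,q)$. Integrating over $\mathbb T$ and using the definition of the chordal metric, we get
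$$
\frac{\|(u,v)\|}{\|S^\dagger\|}\le\|qu-pv\|\le\chi_{\mathbb D}(r,\widetilde r)\,\max_{\mathbb T}\sqrt{|p|^2+|q|^2}\;\|(u,v)\| .
$$
It remains to apply (1.1). $\square$

For $m=n$ the bound exceeds $1/\sqrt2$, while the left-hand side equals $1$ for $r=\eta z^n$, $0<\eta\le1$, and $\widetilde r=0$. So the first power is optimal, and the much stronger bounds of §1 cannot be obtained from the distance to lower degree alone.

### 6.2 Unconstrained approximation

Root-exponential convergence goes back to Newman [9], and sharp asymptotics on an interval are due to Stahl [11]. For Markov functions, the case $K=\infty$ of Theorem 1.1 belongs to the work of Andersson [1] and Pekarskii [10]. Testing the error against a function that is nonnegative on the slit, as in Lemma 3.2, is a standard device in that subject.

Lemma 4.2 adapts the tapered pole distribution of [12] and the trapezoidal construction of Herremans, Huybrechs and Trefethen [8]. We added the damping factor $(z/\zeta)^k$ and the linear term in $\Phi$ to allow a polynomial part of arbitrary degree. The conditioning results rest on Theorem 3.4 and on the rotated poles of §4, for which we know no earlier source.

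### 6.3 Conditioning of the quotient representation

Filip, Nakatsukasa, Trefethen and Beckermann [5, §2.2] explain that clustered poles make the denominator extremely small near a singularity. This motivates their use of barycentric formulas. Theorem 3.4(a) with $A=q$ quantifies the effect on the disk, for every approximant of a given accuracy.

Fricain, Hartmann, Ross and Timotin [6] bound Bézout cofactors by the inverse square of a coprimeness measure, with a constant depending on the degrees. This agrees with the ratio between the factors $6$ and $3$ in Theorem 1.3. Theorem 3.4(b) goes in the opposite direction, since it forces the cofactors to be large.

## 7 Conclusions

For functions satisfying (H2) and types with $n\le m$, we have determined the best chordal error under simultaneous bounds on the degree and on $\kappa(S)$, up to constant factors. Under the local hypothesis (H1), and for every type, a polynomial bound on any of $\kappa(S)$, $\kappa(T)$ or $1/\epsilon(p,q)$ forces an error of at least $N^{-\alpha-o(1)}$. The criteria of [3, 4] for excluding spurious poles therefore also exclude almost all of the advantage of rational over polynomial approximation at a branch point on the circle.

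The lower bounds apply in particular to Padé approximants and to all their regularizations. The approximants attaining them are not claimed to be Padé approximants of $f$. We have not determined the exact order for several branch points, or when only diagonal types $m=n$ are allowed.

## References

[1] J.-E. Andersson, Best rational approximation to Markov functions, *J. Approx. Theory* 76 (1994), 219–232.

[2] B. Beckermann, G. Labahn, When are two numerical polynomials relatively prime?, *J. Symbolic Comput.* 26 (1998), 677–689.

[3] B. Beckermann, G. Labahn, A. C. Matos, On rational functions without Froissart doublets, *Numer. Math.* 138 (2018); arXiv:1605.00506.

[4] B. Beckermann, A. C. Matos, Algebraic properties of robust Padé approximants, *J. Approx. Theory* 190 (2015); arXiv:1310.2438.

[5] S.-I. Filip, Y. Nakatsukasa, L. N. Trefethen, B. Beckermann, Rational minimax approximation via adaptive barycentric representations, *SIAM J. Sci. Comput.* 40 (2018); arXiv:1705.10132.

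[6] E. Fricain, A. Hartmann, W. T. Ross, D. Timotin, An analytic approach to estimating the solutions of Bézout's polynomial identity, arXiv:2310.12734.

[7] P. Gonnet, S. Güttel, L. N. Trefethen, Robust Padé approximation via SVD, *SIAM Rev.* 55 (2013), 101–117.

[8] A. Herremans, D. Huybrechs, L. N. Trefethen, Resolution of singularities by rational functions, *SIAM J. Numer. Anal.* 61 (2023); arXiv:2302.02743.

[9] D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964), 11–14.

[10] A. A. Pekarskii, Best uniform rational approximations of Markov functions, *Algebra i Analiz* 7 (1995), no. 2, 121–132.

[11] H. Stahl, Best uniform rational approximation of $x^\alpha$ on $[0,1]$, *Acta Math.* 190 (2003), 241–306.

[12] L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, *Numer. Math.* 147 (2021), 227–254.
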